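# Damped Nonholonomic Systems on Lie Groups Can Stably Reproduce Any Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded motion of an unconstrained damped system with a Morse or analytic potential ends at a point. We show that under nonholonomic constraints the long-time motion can instead follow an arbitrary vector field. For each $\ell$ we construct one polynomial bracket-generating distribution on $\mathbb R^n\times\mathbb T^\ell$, with $n$ large. Every error function near a fixed linear one then has tori of equilibria that carry vector fields, and an open set of closed-loop trajectories follows these fields in logarithmic time. Every small smooth field occurs, and the fields vary continuously with the error function. The result holds for an open set of inertias and for all positive gains. It applies to the horizontal gradient flow, to PD control, and to the geometric PID controller under a constant disturbance force in a specified direction. The distribution is kept fixed, and the undisturbed PID loop is not treated.

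*Keywords:* Nonholonomic systems; PID controller; horizontal gradient; universality.

## 1 Introduction

Geometric PD and PID controllers turn regulation into the minimization of an error function $V$. For unconstrained systems on Lie groups, the PID design is due to Maithripala and Berg [2]. Seshan, Banavar, Maithripala and Mahindrakar [1] carried it over to systems whose velocity must lie in a distribution $D$. The equilibria are then the $D$-critical points, where the projection of $\operatorname{grad}V$ onto $D$ vanishes, and these are typically not isolated. The convergence theorem of [1] assumes that the Hessian of $V$ along $D$ is nondegenerate at all of them. Unlike the Morse condition, this is not a generic property, since it has to hold along a whole continuum of points.

*What can a damped nonholonomic system do in the long run when this assumption is dropped?*

Without constraints the answer is classical. Bounded gradient trajectories converge when $V$ is Morse, and also when $V$ is analytic [3]. The same is true of damped second-order motion [4]. With constraints, Dinh, Kurdyka and Orro [5] found horizontal gradient trajectories of polynomials that accumulate on a closed curve. They also proved that this is exceptional for a class of corank-one distributions, where the trajectories of a generic polynomial converge. Dinh and Kurdyka [6] proved the same for the Engel distribution. These results suggest that a small change of the error function always restores the classical picture.

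In this work we show that, for a suitable distribution, the motion along the equilibria is as rich as smooth dynamics itself. We fix one distribution on $\mathbb R^n\times\mathbb T^\ell$. A small change of $V$ programs any small vector field on $\mathbb T^\ell$. An open set of trajectories then follows that field forever, with speed tending to zero. A further perturbation of $V$ changes the field only slightly, and a perturbation of the inertia does not change it at all. Limit cycles and hyperbolic strange attractors therefore occur as limit sets for open sets of error functions.

The result, Theorem 9, covers the horizontal gradient flow, PD control, and the PID controller of [1] when a specified constant force acts on the plant. The distribution is specially constructed and is not left invariant, and $n$ is very large.

Universality has been studied for conservative potential wells by Tao [7] and for abnormal curves by Hakavuori [8]. In those works a given motion is embedded in a system built for it. Here the system is damped, and the behaviour occurs on open sets of potentials and initial states. Two ideas in the proof have earlier sources. Feedback that tunes a system to a degenerate parameter value appears in Moreau and Sontag [9], and the last step is a shadowing argument of the kind used by Benaïm and Hirsch [10].

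## 2 An order-of-magnitude picture

This section is motivation only. Suppose that $D$ has rank $k$ and is given by equations $dy=\theta(x)$, where $x\in\mathbb R^k$ and the one-forms $\theta$ have quadratic coefficients. A loop of size $r$ in $x$ moves $y$ by about $r^3$. If the horizontal gradient has size $r^3$ along the loop, then $V$ drops by only $r^4$. A sequence of loops with $\sum r_j^3=\infty$ and $\sum r_j^4<\infty$ thus travels infinitely far on finite energy.

To keep the gradient this small, certain Taylor coefficients of $V$ must stay tuned while $y$ moves. If the loops lie on a surface cut out by $k-2$ quadrics, only $O(k^2)$ coefficients are involved. The number of available one-forms is of order $k^3$. For large $k$ there are enough of them to measure every coefficient and to correct it, so the constraint itself can do the tuning.

## 3 Mathematical Preliminaries and Notation

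Let $G$ be a Lie group with a Riemannian metric $\mathbb I$, its Levi-Civita connection $\nabla$, and a distribution $D$. Let $P_D$ be the orthogonal projection onto $D$. Write $\nabla^D=P_D\nabla$ and $\operatorname{grad}_D=P_D\operatorname{grad}$. We study three closed loops, with $\dot g,\zeta_I\in D$:

$$\dot g=-\operatorname{grad}_DV, \tag{GF}$$

$$\nabla^D_{\dot g}\dot g=-k_P\operatorname{grad}_DV-k_D\dot g, \tag{PD}$$

$$\begin{aligned}\nabla^D_{\dot g}\dot g&=-k_P\operatorname{grad}_DV-k_D\dot g-k_I\zeta_I-\gamma\operatorname{grad}_Dh,\\ \nabla^D_{\dot g}\zeta_I&=\operatorname{grad}_DV .\end{aligned} \tag{PID}$$

The constants $k_P,k_D,k_I,\gamma$ are positive. Our group is $\mathbb R^n\times\mathbb T^\ell$, with $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $h$ is one of its linear coordinates. So (PID) is the closed loop of [1] under the constant disturbance force $-\gamma\,dh$. All functions and metrics are smooth.

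We use Descartes' rule of signs and its standard consequence for Chebyshev systems [11].

**(Z)** A nonzero linear combination of $m$ distinct powers of $s$ has at most $m-1$ positive zeros. If a continuous function on $[s_-,s_+]\subset(0,\infty)$ is orthogonal to $m$ distinct powers of $s$, for an integrable weight that is positive in the interior, then it has at least $m$ interior zeros.

## 4 An oscillator that reveals its parameters

### 4.1 Definition

Fix a large integer $J\ge\max(3,\ell)$, and put $N=4J$ and $k=N+2$. On $\mathbb R^k$ use the *slow* coordinates $p=(s,w)$ and the *fast* coordinates $x_1,\dots,x_N$. We also write $x_0=s$. Put $j_1=2J+1$ and $j_2=3J+1$, and split the indices into

$$I_0=\{0,\dots,2J\},\qquad I_1=\{j_1,\dots,3J\},\qquad I_2=\{j_2,\dots,4J\}.$$

For a parameter $\epsilon$, define quadrics $P=(P_1,\dots,P_N)$ by

$$P_j=x_{j-1}^2-x_j+\begin{cases}\epsilon sw,& j=j_1,\\ \epsilon w^2,&j=j_2,\\0,&\text{otherwise.}\end{cases}$$

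Let $q(s)=3s-q_0-s^{22}-s^{38}$, where $q_0\in(0,1)$ is chosen so that all complex roots of $q$ are simple. Since $q$ is concave and $q(0)<0<q(1)$, it has exactly two real roots, $0<s_-<s_+$. The zero set of $E=w^2-q(s)$ is therefore an oval. For $\Lambda>0$, define cubics $F=(F_1,F_2)$ by

$$\begin{aligned}F_1&=2x_0x_2w+\Lambda(x_1w^2-3x_0x_1+q_0x_1+x_3x_4+x_3x_5),\\ F_2&=3x_0x_2-22x_1x_3x_4-38x_1x_3x_5 .\end{aligned}$$

On the surface $P=0$ we have $x_j=s^{2^j}$ for $j\in I_0$, and $\dot p=F$ becomes

$$\dot s=2s^5w+\Lambda s^2E,\qquad \dot w=s^5q'(s).\tag{1}$$

Hence $\dot E=-\Lambda s^2q'E$, and the oval is a periodic orbit. It is hyperbolic and attracting, because

$$\oint s^2q'\,dt=\oint s^{-3}dw=6\oint sw^2\,dt>0 .$$

Let $\mathcal Q$ be the span of the monomials of degree at most two other than $x_0^2,\dots,x_{N-1}^2$. Let $\mathcal M$ be the space of pairs $\nu=(\nu^{\rm s},\nu^{\rm f})$, where $\nu^{\rm s}\in\mathcal Q^2$ and $\nu^{\rm f}$ is an $N$-tuple of affine functions on $\mathbb R^k$. The monomial coefficients $\nu_\alpha$ are coordinates on $\mathcal M$, and $|\nu|=\max|\nu_\alpha|$.

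Fix a closed disc $\Omega$ with the oval in its interior. For small $\nu$, the equations $P+\nu^{\rm f}=0$ define a graph $x=Z_\nu(p)$ over $\Omega$, close to $Z_0$. The planar field

$$F_\nu=(F+\nu^{\rm s})\circ Z_\nu$$

has an attracting cycle near the oval. Let $\mathcal C_\nu\subset\mathbb R^k$ be the image of this cycle under $Z_\nu$. It depends smoothly on $(\nu,\epsilon)$, including at $\epsilon=0$.

Let $\Theta$ be the space of one-forms on $\mathbb R^k$ with polynomial coefficients of degree at most two. Define $\Pi(\nu)\in\Theta^*$ by $\Pi(\nu)\theta=\oint_{\mathcal C_\nu}\theta$. We shall show that these periods determine $\nu$ to first order.

### 4.2 The slow parameters

Let $\mathcal A_i$ be the span of the powers $s^m$, $m\le2^{N+1}$, whose exponent has at most $i$ ones in binary. The substitution $x_j=s^{2^j}$ is injective on $\mathcal Q$. It turns $Q=(Q_1,Q_2)\in\mathcal Q^2$ into

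$$Q_i=A_i+B_iw+C_iw^2,\qquad A_i\in\mathcal A_2,\quad B_i\in\mathcal A_1,\quad C_i\in\mathbb R .$$

On the oval we have $2wQ_2-q'Q_1=W_0+wW_1$, where

$$W_0=2qB_2-q'(A_1+C_1q),\qquad W_1=2(A_2+C_2q)-q'B_1 .$$

**Lemma 1.** *Let $\lambda\in\mathbb R$. If $W_0=0$ and $W_1=4\lambda s^5q'$, then $Q=0$ and $\lambda=0$.*

**Proof:** The second equation reads $2(A_2+C_2q)=q'B$, with $B=B_1+4\lambda s^5$. Suppose that $B\ne0$. Its degree $\beta$ is $0$, $5$ or a power of two, and in each case $37+\beta$ has at least three binary ones. The only such exponents on the left are $22$ and $38$, and they have equal coefficients. So $\beta=1$. But then these two coefficients on the right are nonzero and in the ratio $22:38$, a contradiction. Thus $B=0$, which gives $\lambda=B_1=0$ and then $C_2=A_2=0$.

Suppose next that $B_2\neq0$. Since $q$ and $q'$ are coprime, $W_0=0$ implies that $q'$ divides $B_2$. So $\deg B_2=2^i\ge64$, and the other terms of $B_2$ have degree at most $2^i-32$. At infinity,

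$$q/q'=\tfrac{s}{38}\big(1+\tfrac8{19}s^{-16}+O(s^{-32})\big).$$

Hence $A_1+C_1q=2B_2q/q'$ contains the power $s^{2^i-15}$. This exponent exceeds $38$ and has $i-3\ge3$ binary ones, which is impossible. So $B_2=0$, and then $C_1=A_1=0$. ∎

Define two sets of exponents by

$$\begin{aligned}\mathcal N_1&=\{2^i+2^j+2^l-2^{j_1}:\ i<j\text{ in }I_0,\ l\in I_1\},\\ \mathcal N_2&=\{2^i+2^j+2^l-2^{j_2}-1:\ i<j\text{ in }I_1,\ l\in I_2\}.\end{aligned}$$

Each has at least $J\binom J2$ elements. The polynomials $W_0$ and $W_1-4\lambda s^5q'$ have at most $N_0=O(J^2)$ terms. We fix $J$ so that $J\binom J2>N_0$.

**Lemma 2.** *The following holds for all small $\Lambda>0$. Perturb the field (1) in the direction $Q$. Suppose that the first variation of each of the integrals*

$$\oint s^mw\,ds\quad(m\in\mathcal N_1),\qquad \oint s^mw^2ds\quad(m\in\mathcal N_2)\tag{2}$$

*over the cycle equals $\lambda$ times its value. Then $Q=0$ and $\lambda=0$.*

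**Proof:** Let $\mathcal E$ be the first variation of $E$ along the cycle. It is a function on the oval and satisfies

$$\dot{\mathcal E}=-\Lambda s^2q'\mathcal E+W_0+wW_1.\tag{3}$$

The first variation of $\oint\psi(s,w)\,ds$ is $\oint\psi_w\,\mathcal E\,ds/(2w)$. Let $\mathcal E_\pm(s)$ be the values of $\mathcal E$ on the branches $w=\pm\sqrt q$, and put

$$U_1=\mathcal E_++\mathcal E_--4\lambda q,\qquad U_2=\mathcal E_+-\mathcal E_- .$$

The hypothesis then says that

$$\int_{s_-}^{s_+}s^mU_1\frac{ds}{\sqrt q}=0\quad(m\in\mathcal N_1),\qquad\int_{s_-}^{s_+}s^mU_2\,ds=0\quad(m\in\mathcal N_2).\tag{4}$$

Suppose that the lemma fails along a sequence $\Lambda\to0$. Normalize so that $|Q|+|\lambda|+\max|\mathcal E|=1$. The motion on the oval does not depend on $\Lambda$. By Arzelà–Ascoli we obtain a normalized solution of (3) and (4) with $\Lambda=0$. For this solution, (3) gives

$$s^5U_1'=W_1-4\lambda s^5q',\qquad s^5\sqrt q\,U_2'=W_0 .$$

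If one of the right sides is nonzero, then (Z) and Rolle's theorem show that the corresponding $U_i$ has at most $N_0$ interior zeros. This contradicts (4) and (Z). So both sides vanish, and Lemma 1 gives $Q=0$ and $\lambda=0$. Then $\mathcal E$ is constant, and it is zero by (4). This contradicts the normalization. ∎

We fix such a $\Lambda$.

### 4.3 All the parameters

**Lemma 3.** *For small $\epsilon>0$, the $k\times k$ matrix of integrals $\oint_{\mathcal C_0}u\,dv$, where $u$ and $v$ run over the coordinates, is invertible.*

**Proof:** The matrix is antisymmetric. Its $I_0\times I_0$ block vanishes, and $|I_0|=k/2$. So it suffices to treat the square block in which $v=x_i$ with $i\in I_0$, and $u$ is $w$ or $x_l$ with $l\in I_1\cup I_2$. On $\mathcal C_0$,

$$x_l=\epsilon\,2^{l-j_1}s^{2^l-2^{j_1}+1}w+(\text{a function of }s)+O(\epsilon^2),$$

where we have used $w^2=q$. Divide the rows of the $x_l$ by $\epsilon$ and let $\epsilon\to0$. Up to nonzero row and column factors, the block tends to

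$$\Big(\int_{s_-}^{s_+}s^{m_u}s^{2^i-1}\sqrt q\,ds\Big)_{u,i},$$

where the exponents $m_w=0$ and $m_{x_l}=2^l-2^{j_1}+1$ are distinct. By (Z), a nonzero combination of $k/2$ powers cannot be orthogonal to $k/2$ powers. So the limit is invertible. ∎

**Theorem 4.** *For small $\epsilon>0$, the relation $d\Pi(0)\nu=\lambda\Pi(0)$ implies $\nu=0$ and $\lambda=0$.*

**Proof:** Let $v$ be a coordinate. The form $P_j\,dv$ has period zero on $\mathcal C_0$, and its first variation is $-\oint\nu^{\rm f}_j\,dv$. By Lemma 3, every $\nu_j^{\rm f}$ is a constant. So we may restrict to the subspace $\mathcal M_0$ on which $\nu^{\rm f}$ is constant.

Suppose that there are solutions with $|\nu|+|\lambda|=1$ along a sequence $\epsilon\to0$, and pass to a limit $(\nu,\lambda)$. For $\epsilon=0$ and parameters in $\mathcal M_0$, we have $x_j=x_{j-1}^2+\nu_j^{\rm f}$ on the surface. Therefore

$$w(2x_j\,dx_{j-1}-x_{j-1}\,dx_j)=2\nu^{\rm f}_j\,w\,dx_{j-1}$$

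there. Since $\oint w\,d(s^{2^{j-1}})\neq0$, the limit has $\nu^{\rm f}=0$.

Now take the forms $x_l\,d(x_ix_j)$, with $(i,j,l)$ as in $\mathcal N_1$ or $\mathcal N_2$. For $\epsilon=0$ their periods vanish identically on $\mathcal M_0$, because all $x_j$ are then functions of $s$. So these periods divided by $\epsilon$ are smooth up to $\epsilon=0$, and the relation passes to the limit for the quotients.

We compute the quotients when $\nu^{\rm f}=0$. For a triple in $\mathcal N_1$, we have $x_l=(s^{2^{j_1}}+\epsilon sw)^{2^{l-j_1}}$, and $x_ix_j$ is a power of $s$. For a triple in $\mathcal N_2$, we have $x_l=(x_{j_2-1}^2+\epsilon w^2)^{2^{l-j_2}}$, and both $x_ix_j$ and $x_{j_2-1}$ are powers of $x_{j_1}$. In each case the first term of the binomial expansion gives an exact form. The second term shows that the quotient at $\epsilon=0$ is a nonzero multiple of the corresponding integral in (2). Lemma 2 now gives $\nu^{\rm s}=0$ and $\lambda=0$, a contradiction. ∎

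We fix such an $\epsilon$. The functionals $\Pi(0)$ and $\partial_\alpha\Pi(0)$ are linearly independent. So there are forms $\theta_0,\theta_\alpha\in\Theta$ with

$$\oint_{\mathcal C_\nu}\theta_0=1+O(|\nu|),\qquad\oint_{\mathcal C_\nu}\theta_\alpha=-\nu_\alpha+O(|\nu|^2).\tag{5}$$

After subtracting exact forms, we may assume that none of them has a $ds$ component.

## 5 The nonholonomic system

### 5.1 The constraint distribution

Let $\eta>0$ be a small constant, to be fixed in Section 6 in terms of the objects of Section 4 only. Put $\kappa=\eta^3$ and $\delta=\eta^5$. Let $G=\mathbb R^n\times\mathbb T^\ell$ have the coordinates

$$(x,\mu,r,h,z,\sigma)\in\mathbb R^k\times\mathcal M\times\mathbb R^3\times\mathbb T^\ell .$$

Define the polynomial map

$$f^0=\big(r^3F(x/r)+\mu^{\rm s}(x),\ \ r^2P(x/r)+\mu^{\rm f}(x)\big)\in\mathbb R^k .$$

For $\theta\in\Theta$, let $\hat\theta$ be the polynomial form obtained by replacing each coefficient $\psi(x)$ by $r^2\psi(x/r)$. Let $\bar\mu\in\mathbb R^\ell$ consist of the constant terms of $\mu^{\rm f}_1,\dots,\mu^{\rm f}_\ell$. Consider the constraints

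$$d\mu_\alpha=\kappa\hat\theta_\alpha,\quad dr=-r\hat\theta_0,\quad d\sigma=\bar\mu\,\hat\theta_0,\quad dh=x\cdot dx,\quad dz=-f^0\cdot dx.\tag{6}$$

They determine vector fields $X_s,X_w,X_1,\dots,X_N$ that project to the coordinate fields of $\mathbb R^k$.

One high-order correction makes these fields bracket generating. Let $y_1,y_2,\dots$ be the components of

$$\Big(\mu,\ r,\ \sigma,\ h-\tfrac12|x|^2,\ z+\int_0^sf^0_s\,ds\Big),$$

where $f_s^0$ is the $s$-component of $f^0$. In the coordinates $(x,y)$ we have $X_s=\partial_s$. Choose $M\ge10$ larger than the degree in $s$ of every coefficient of $X_w$ in these coordinates. Add $\sum_is^{M+i}\partial_{y_i}$ to $X_w$, and let $D$ be the span of the resulting fields.

**Lemma 5.** *The distribution $D$ is bracket generating at every point.*

**Proof:** The field $\operatorname{ad}_{X_s}^{M+i}X_w$ equals $(M+i)!\,\partial_{y_i}$ plus a combination of the $\partial_{y_j}$ with $j>i$. ∎

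Along curves tangent to $D$, the equations (6) hold up to errors $O(|s|^M|dw|)$ on compact sets.

### 5.2 The admissible error functions and inertias

We identify vectors in $D$ with their components in the frame $(X_i)$, so that $\dot g$ becomes $u=\dot x$. Let $\mathsf G$ be the Gram matrix of the frame. Put

$$\phi=-\operatorname{grad}_DV=-\mathsf G^{-1}(X_iV)_i,\qquad Hu=\nabla^D_u\operatorname{grad}_Dh .$$

Define a field $f$ and a constant $a$ by

$$(f,a)=(\phi,1),\qquad(\phi,k_P/k_D),\qquad(H^{-1}\phi,k_I/\gamma)$$

for (GF), (PD) and (PID) respectively. The field $f$ does not depend on the gains.

For small $\rho>0$, let $\mathcal K=\{|x|\le\rho;\ |\mu|,|r|,|h|,|z|\le2\}$. When $V$ is $C^1$-close to $z$ on $\mathcal K$, we may replace $(h,z)$ by the coordinates

$$c=\big(h-\tfrac12|x|^2,\ V\big).$$

Write $b=(\mu,r,c,\sigma)$, and let $|c|$ be the maximum norm. The box $\mathcal B=\{|x|\le\rho;\ |\mu|,|r|,|c|\le1\}$ lies in $\mathcal K$. We require that, in the coordinates $(x,b)$ and for all three closed loops,

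$$\|f-f^0\|_{C^3(\mathcal B)}<\delta.\tag{7}$$

To meet this requirement, take $V=z$ and the flat left-invariant metric

$$\mathbb I_0=|dx|^2+\iota\Big(\sum d\mu_\alpha^2+dr^2+dh^2+dz^2+|d\sigma|^2\Big).$$

As $\iota\to0$, the matrix $\mathsf G$ tends to the identity and the coefficients of $\nabla^D$ tend to zero, with all derivatives on $\mathcal K$. The limits of $\phi-f^0$ and $H-\mathrm{Id}$ are polynomials divisible by $s^{M-1}$. So $H$ is invertible and (7) holds if we first choose $\rho$ small and then $\iota$ small. Both properties persist for $V$ in a $C^4(\mathcal K)$-neighbourhood $\mathcal V$ of $z$, and for $\mathbb I$ in a $C^4(\mathcal K)$-neighbourhood $\mathcal I$ of $\mathbb I_0$. We take these neighbourhoods open.

## 6 Convergence analysis

Fix $V\in\mathcal V$, $\mathbb I\in\mathcal I$, and one of the closed loops with its gains. Constants in $O(\cdot)$ depend only on the objects of Section 4, and in particular not on $\eta$. Constants in $O_*(\cdot)$ may also depend on $\eta$, $V$, $\mathbb I$ and the gains. A scale $r_0>0$ is chosen last, so that any term $O_*(r_0^{1/2})$ may be taken smaller than $\delta$.

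### 6.1 Reducing the closed-loop system

**Lemma 6.** *In $\mathcal B$ the closed loop has the form*

$$u=af+e_1,\qquad\dot e=\mathsf A(g)e+O_*\big(|\dot f|+|u|(|f|+|e|)\big),\tag{8}$$

*where $(g,e)$ are coordinates on the state space, $e_1$ is a component of $e$, and $\mathsf A$ is Hurwitz where $x=0$. For (GF), $e$ is absent.*

**Proof:** For (PD), take $e=e_1=u-af$ and $\mathsf A=-k_D\mathrm{Id}$. For (PID), put $\omega=k_I\zeta_I+\gamma\operatorname{grad}_Dh$, and take

$$e_1=u-af,\qquad e_2=\omega-k_PHf+ak_Df .$$

The equations become $\nabla^D_uu=-k_De_1-e_2$ and $\nabla^D_u\omega=\gamma He_1$. This gives (8) with

$$\mathsf A=\begin{pmatrix}-k_D\mathrm{Id}&-\mathrm{Id}\\ \gamma H&0\end{pmatrix}.$$

Since $(X_ih)_i=x+O(|s|^M)$, we have $H=\mathsf G^{-1}$ at $x=0$. This matrix is symmetric and positive definite, so $\mathsf A$ is Hurwitz there. ∎

Near $x=0$, let $\mathsf L(g)$ be the positive definite solution of $\mathsf A^\top\mathsf L+\mathsf L\mathsf A=-\mathrm{Id}$.

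### 6.2 The detuning and the tori of equilibria

Split $f=(f^{\rm s},f^{\rm f})$ into slow and fast components, and expand in $x$ at $x=0$ with $b$ fixed. For $f^0$, the coefficients of $x_0^2,\dots,x_{N-1}^2$ form the identity matrix in the fast part and vanish in the slow part. So there is a unique $2\times N$ matrix $S(b)$ for which

$$\tilde f=f^{\rm s}-S(b)f^{\rm f}$$

contains none of these monomials. By (7), $\|S\|_{C^1}=O(\delta)$.

Define the *detuning* $m(b)\in\mathcal M$ as follows:

- $m^{\rm f}$ is the Taylor polynomial of degree one of $f^{\rm f}-r^2P(x/r)$;
- $m^{\rm s}$ is the Taylor polynomial of degree two of $\tilde f-r^3F(x/r)$.

Again by (7),

$$\|m-\mu\|_{C^1}=O(\delta).\tag{9}$$

By the contraction principle, the equation $m=0$ has a unique solution $\mu$ for each $(r,c,\sigma)$. Denote the solution for $r=0$ by $\mu^*(c,\sigma)$. Then

$$\|\mu^*\|_{C^1}=O(\delta),\qquad|\mu-\mu^*(c,\sigma)|=O(|m|+|r|).\tag{10}$$

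Let $\Psi_c(\sigma)$ be the point with coordinates $x=0$ and $b=(\mu^*(c,\sigma),0,c,\sigma)$. The field $f$ vanishes there, so $\Psi_c$ embeds $\mathbb T^\ell$ in the $D$-critical set. Let $Y_c(\sigma)$ be the value of $\bar\mu$ at $\Psi_c(\sigma)$. This is a vector field on $\mathbb T^\ell$, and $\|dY_c\|\le1/4$ when $\eta$ is small.

The objects $\Psi_c$ and $Y_c$ depend only on $V$. Indeed, at $r=0$ the equation $m=0$ says that $f=O(|x|^2)$ and that the quadratic parts of its components span a space of dimension $N$. Multiplying $f$ by an invertible matrix function does not affect this condition.

For $r>0$ we rescale. Put $x=r\xi$, and from now on let $p$ be the slow part of $\xi$. Put $\nu_\alpha=m_\alpha/r^{n_\alpha}$. Here $n_\alpha=2-i$ for a monomial of degree $i$ in $m^{\rm f}$, and $n_\alpha=3-i$ for one in $m^{\rm s}$. Thus $n_\alpha\in\{1,2,3\}$. For bounded $\xi$ and $|\nu|\le2\eta$, Taylor's formula and (7) give

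$$\begin{aligned}f^{\rm f}&=r^2\big(P(\xi)+\nu^{\rm f}(\xi)+O(\delta)\big),&\quad\partial_xf^{\rm f}&=r\big(dP(\xi)+O(\eta)\big),\\ \tilde f&=r^3\big(F(\xi)+\nu^{\rm s}(\xi)+O(\delta)\big),&\partial_xf&=O(r).\end{aligned}\tag{11}$$

### 6.3 Self-tuning

Let $R=1+\max_\Omega|Z_0|$. The derivative of $P$ in the fast variables is $-\mathrm{Id}$ plus a strictly triangular matrix. Choose a diagonal Euclidean norm $\|\cdot\|$ on $\mathbb R^N$ in which the triangular part has norm at most $1/4$ for $|\xi|\le R$. For a constant $K$, consider the conditions

$$0<r\le3r_0,\quad|\mu|,|c|\le1,\quad|\nu|\le2\eta,\quad p\in\Omega,\quad|\xi|\le R,\tag{A}$$

$$\|f^{\rm f}\|\le Kr^3,\qquad e^\top\mathsf Le\le r^7.\tag{B}$$

A prime now denotes differentiation with respect to the time $\tau$ given by $d\tau=ar^2dt$.

**Lemma 7.** *There is a constant $K=O(1)$ such that the following holds for small $\eta$ and then small $r_0$. If (B) holds initially, it persists for as long as (A) holds. During that time,*

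$$\xi=Z_\nu(p)+O(\delta),\qquad\xi'=O(1),\qquad p'=F_\nu(p)+O(\delta),\tag{12}$$

$$\nu_\alpha'=r^{3-n_\alpha}\big(\kappa\,\theta_\alpha(\xi')+O(\delta)\big),\quad r'=-r^4\big(\theta_0(\xi')+O(\delta)\big),\quad c'=O_*(r^4).\tag{13}$$

**Proof:** Assume (A) and (B), with $\delta K\le1$, and allow $O_*$ to depend on $K$. Then $e=O_*(r^{7/2})$, so

$$x'=r\big(f/r^3+O(\delta)\big).\tag{14}$$

Moreover $f^{\rm s}=\tilde f+Sf^{\rm f}=O(r^3)$, with a constant independent of $K$. The constraints give $\mu',\sigma'=O_*(r^3)$ and $r'=O_*(r^4)$. The first component of $c$ changes only through the high-order correction. The second satisfies $V'=\sum(X_iV)x_i'=O_*(r^4)$. So $c'=O_*(r^4)$, and (11) gives $\dot f=O_*(r^4)$.

By (8),

$$\tfrac d{dt}(e^\top\mathsf Le)\le-\tfrac12|e|^2+O_*(r^4|e|),$$

whereas $\frac d{dt}r^7=O_*(r^{12})$. Hence $e^\top\mathsf Le-r^7$ is strictly decreasing wherever it vanishes.

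Next put $\varphi=f^{\rm f}/r^3$. By (11) and (14),

$$r\varphi'=\big(\partial_{\rm fast}P(\xi)+O(\eta)\big)\varphi+O(1)+O_*(r).$$

Therefore $r\|\varphi\|'\le-\frac12\|\varphi\|+K_0$, with $K_0$ independent of $K$ and $\eta$. The choice $K=4K_0$ makes (B) persist.

Now (11) and (B) give $P(\xi)+\nu^{\rm f}(\xi)=O(\delta)$. The map $\xi\mapsto(p,P(\xi))$ is a polynomial automorphism. It is therefore bi-Lipschitz on $|\xi|\le R$, and it remains so after $\nu^{\rm f}$ is added. This proves the first estimate in (12). The other two follow from (11), (14) and $\xi'=x'/r+O_*(r^3)$.

Finally, with $K$ fixed we have $b'=O(r^3)$. So (9) and (6) give

$$m_\alpha'=\mu_\alpha'+O(\delta r^3)=r^3\big(\kappa\,\theta_\alpha(\xi')+O(\delta)\big).$$

In $\nu_\alpha'$, the derivative of $r^{-n_\alpha}$ contributes $O_*(r^3)$. This is absorbed in the error term because $n_\alpha\ge1$. The equation for $r'$ follows from (6). ∎

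Choose a short segment $\Sigma$ transverse to the oval. For small $\nu$, the return map of $F_\nu$ to $\Sigma$ is a contraction with ratio at most some fixed $\varrho<1$. Its fixed point $p_\nu$ depends smoothly on $\nu$. Call a state *tuned* if it satisfies (A), (B) and

$$p\in\Sigma,\qquad|p-p_\nu|\le\eta^2,\qquad|\nu|\le\eta,\qquad r\le2r_0,\qquad|c|\le\tfrac34 .$$

**Lemma 8.** *A solution that starts in a tuned state with $|c|\le2/3$ satisfies (A) and (B) for all $t\ge0$. It passes through a sequence of tuned states, at $\tau$-intervals that are bounded above and below. The values $r_j$ at these states satisfy*

$$r_{j+1}=r_j-r_j^4\big(1+O(\eta)\big).\tag{15}$$

*Moreover, $r(t)\asymp t^{-1/5}$ as $t\to\infty$, and $c(t)=c_\infty+O_*(r(t))$ for some constant $c_\infty$.*

**Proof:** Start from a tuned state with values $r_j$ and $\nu^j$. Consider a $\tau$-interval of length twice the period of the oval. While (A) holds, (13) gives

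$$\nu=\nu^j+O(\eta^3),\qquad r=r_j\big(1+O(r_j^3)\big).$$

By (12) and Gronwall's inequality, $p$ stays within $O(\eta^3)$ of the orbit of $F_{\nu^j}$ with the same initial point. These estimates, together with (9), (12) and (13), keep the solution away from the boundary of (A). So (A) holds on the whole interval.

After one turn, $p$ returns to $\Sigma$. Its distance from the new point $p_\nu$ is at most $\varrho\eta^2+O(\eta^3)\le\eta^2$.

During this turn, $\xi$ stays within $O(\eta^2)$ of a parametrization of $\mathcal C_{\nu^j}$, and the return time differs from the period by $O(\eta^2)$. Both curves have bounded speed. Integration by parts then shows that the integrals of $\theta_0$ and $\theta_\alpha$ along the two curves differ by $O(\eta^2)$. We integrate (13), using (5) and $\delta/\kappa=\eta^2$. This gives (15) and

$$\nu_\alpha^{j+1}=\nu^j_\alpha+\kappa r_j^{3-n_\alpha}\big(-\nu_\alpha^j+O(\eta^2)\big).$$

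The right side is a convex combination of $\nu^j_\alpha$ and a number of size $O(\eta^2)$. Hence $|\nu^{j+1}|\le\eta$. This is the last smallness condition on $\eta$.

By (15), every partial sum of $\sum_{i\ge j}r_i^4$ is at most $2r_j$. So the total variation of $c$ after the $j$-th return is $O_*(r_j)$. In particular $|c|\le3/4$ throughout, the new state is tuned, and the induction continues forever. The same bound gives the limit $c_\infty$.

The $j$-th turn lasts a time $\asymp r_j^{-2}$ in the variable $t$. By (15), $r_{j+1}^{-5}-r_j^{-5}\asymp r_j^{-2}$ as well. Thus $r\asymp t^{-1/5}$. ∎

### 6.4 The main result

**Theorem 9.** *For every $\ell\ge1$ there exist an integer $n$ and the following objects on $G=\mathbb R^n\times\mathbb T^\ell$:*

- *a bracket-generating distribution $D$, spanned by vector fields with polynomial coefficients;*
- *a flat left-invariant metric $\mathbb I_0$ and a compact set $\mathcal K$;*
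- *open $C^4(\mathcal K)$-neighbourhoods $\mathcal V$ of the coordinate $z$ and $\mathcal I$ of $\mathbb I_0$.*

*Each $V\in\mathcal V$ and $c\in[-1,1]^2$ determine an embedding $\Psi_c$ of $\mathbb T^\ell$ in the $D$-critical set of $V$, and a vector field $Y_c$ on $\mathbb T^\ell$ with flow $\Phi^c$. These have the following properties.*

**(i)** *The field $Y_c$ depends continuously on $(V,c)$ in the $C^1$ topology. For every $C^4$-small vector field $Y$ on $\mathbb T^\ell$, the function*

$$V=z+\sum_{j=1}^\ell Y^j(\sigma)\,x_j\tag{16}$$

*belongs to $\mathcal V$ and has $Y_c=Y$ for all $c$.*

**(ii)** *Let $V\in\mathcal V$ and $\mathbb I\in\mathcal I$. Consider (GF), (PD) or (PID), with any positive $k_P,k_D,k_I,\gamma$. There are a nonempty open set $\mathcal O$ of initial states and a continuous map*

$$(c,\sigma_0):\mathcal O\to[-1,1]^2\times\mathbb T^\ell$$

*whose image contains $[-\frac12,\frac12]^2\times\mathbb T^\ell$. Every solution that starts in $\mathcal O$ is bounded, its configuration stays in $\mathcal K$, and as $t\to\infty$,*

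$$|\dot g(t)|=O(t^{-3/5}),\qquad\operatorname{dist}\Big(g(t),\Psi_c\big(\Phi^c_{T(t)}(\sigma_0)\big)\Big)=O(t^{-1/10}).$$

*Here $T$ is continuous, $T(t)=\frac15\log t+O(1)$, and the constants may depend on the solution. In particular, the limit set of $g$ is the image under $\Psi_c$ of the $\omega$-limit set of $\sigma_0$ for $Y_c$.*

**Proof:** (i) The detuning $m$ depends continuously on $V$ in the $C^1$ topology. So the continuity of $Y_c$ follows from (9) and the implicit function theorem. For the function (16) we have $X_jV=Y^j(\sigma)-\bar\mu_j$ at $x=0$, $r=0$. This vanishes at $\Psi_c(\sigma)$, so $Y_c=Y$.

(ii) Take the tuned states with $|c|<2/3$ at which all the defining inequalities are strict. They form an open subset of the hypersurface $\{p\in\Sigma\}$, and by (12) the flow is transverse to it. Let $\mathcal O$ be the union of their images under the flow at positive times. This set is open.

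Consider one of these solutions. By (B) and Lemma 8, $|\dot g|=O_*(r^3)=O_*(t^{-3/5})$. Write $Y=Y_{c_\infty}$ and $\Phi=\Phi^{c_\infty}$, and put $T=\log(r_0/r)$. Then $T=\frac15\log t+O(1)$. The constraints give

$$T'=\hat\theta_0(x')+O(r^M),\qquad\sigma'=\bar\mu\,\hat\theta_0(x')+O(r^M),$$

where $\hat\theta_0(x')=O(r^3)$. Since $m=O(r)$, Lemma 8 and (10) give $\mu=\mu^*(c_\infty,\sigma)+O_*(r)$. Hence

$$\sigma'=Y(\sigma)\,T'+O_*(r^4).$$

Let $\chi=\Phi_{-T}(\sigma)$. Since $\|d\Phi_{\pm T}\|\le\exp(|T|/4)=O((r_0/r)^{1/4})$, we obtain $\chi'=O_*(r_0^{1/4}r^{15/4})$. By (15),

$$\sum_{i\ge j}r_i^{15/4}\le2\sum_{i\ge j}r_i^{-1/4}(r_i-r_{i+1})\le\tfrac83r_j^{3/4}.$$

So $\chi$ has a limit $\sigma_0$, and $\operatorname{dist}(\chi,\sigma_0)=O_*(r_0^{1/4}r^{3/4})$. Apply $\Phi_T$, and recall that $x$, $c-c_\infty$ and $\mu-\mu^*(c_\infty,\sigma)$ are all $O_*(r)$. This gives

$$\operatorname{dist}\big(g,\Psi_{c_\infty}(\Phi_T(\sigma_0))\big)=O_*\big(\sqrt{r_0r}\big)\qquad\text{for all }t\ge0,\tag{17}$$

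which is the stated estimate. The limits $c_\infty$ and $\sigma_0$ are attained locally uniformly in the initial state, so they are continuous.

It remains to find their range. Given $(c,\sigma)$ with $|c|\le0.6$, choose the state with

$$r=r_0,\qquad m=0,\qquad p=p_0,\qquad f^{\rm f}=0,\qquad e=0.$$

The equation $m=0$ determines $\mu$ by (9). The equation $f^{\rm f}=0$ determines $\xi$ near $Z_0(p_0)$ by (11). This state is tuned, with strict inequalities, and it depends continuously on $(c,\sigma)$. In particular $\mathcal O$ is nonempty. The resulting map $(c,\sigma)\mapsto(c_\infty,\sigma_0)$ is continuous and $O_*(r_0)$-close to the identity. By Brouwer's theorem, its image contains $[-\frac12,\frac12]^2\times\mathbb T^\ell$. ∎

**Remark.** The Hessian of $V$ along $D$ vanishes on the image of $\Psi_c$. So no function in $\mathcal V$ is $D$-Morse in the sense of [1], and Theorem 9 does not conflict with the convergence theorem there.

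## 7 Examples

### 7.1 The standard error function

Let $\ell=1$, and let $Y\neq0$ be a small constant. Let $v\in\mathbb R^n$ collect the linear coordinates of $G$. Let the set point $v_*$ have $z=-A$, $x_1=-AY$, and all other coordinates zero. Consider the usual polar Morse function

$$V=\tfrac12|v-v_*|^2+1-\cos\sigma .$$

Up to an additive constant, $V/A$ tends to $z+Yx_1$ in $C^4(\mathcal K)$ as $A\to\infty$. The factor $A$ can be absorbed in the gains and the integrator state, or in the time variable for (GF). For large $A$, no field $Y_c$ has a zero. So for all positive gains, an open set of trajectories slows down forever and still winds infinitely often around a circle of equilibria. The same holds for every nearby error function and every inertia in $\mathcal I$.

### 7.2 Arbitrary flows and persistent chaos

Take any smooth vector field on a closed manifold. Embed the manifold in some $\mathbb T^\ell$, extend the field, and multiply it by a small constant. With the error function (16), every orbit of the given field is followed by a closed-loop trajectory, and every one of its $\omega$-limit sets occurs as a limit set.

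In particular, let $Y$ have a transitive hyperbolic attractor that is neither a point nor a closed orbit. Such attractors persist under $C^1$-small perturbations of the field [12]. By Theorem 9, for every $V$ near (16), an open set of closed-loop trajectories is asymptotic to orbits in the basins of the continued attractors. Some of these trajectories have a whole attractor as their limit set.

### 7.3 Polynomial error functions

Let $\ell=2$ and lift $D$ and $\mathbb I_0$ to $\mathbb R^{n+2}$. Let $Y$ be a small positive multiple of $(1-|\sigma|^2)\sigma+(-\sigma_2,\sigma_1)$. It has no zero in the annulus $\frac12\le|\sigma|\le2$, and it points into the annulus along the boundary. The function (16) is a polynomial of degree four.

Let $V$ be a nearby polynomial of any fixed degree at least four. Cut off $V-z$ outside $|\sigma|\le5/2$, so that it descends to $G$. The annulus is still forward invariant and free of zeros for every $Y_c$. By (17), the trajectories with $\sigma_0$ in the open annulus never meet the cut-off when $r_0$ is small. So a nonempty open set of polynomials has open sets of bounded horizontal gradient trajectories without a limit. The generic convergence theorems of [5] and [6] therefore fail for this distribution, even if a null set of initial conditions is discarded.

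## 8 Conclusion and Future Work

For each $\ell$ we have constructed one nonholonomic system whose damped motions reproduce all flows on $\mathbb T^\ell$, up to a change of time. The error function selects the flow. The behaviour occurs on open sets of error functions, inertias and initial states, and for all positive gains. For these closed loops, no convergence theorem valid for all bracket-generating distributions can rest only on the error function being Morse, analytic or generic.

Three questions remain.

1. Does the result hold for the PID loop with no disturbance? The matrix in Lemma 6 is then no longer Hurwitz.
2. Can the distribution be perturbed as well, or be chosen left invariant? The proof uses the factor $r$ in the constraint $dr=-r\hat\theta_0$.
3. What are the least rank and dimension in which such universality occurs?
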